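\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[left=3cm,top=3cm,right=2.5cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\eps}{\varepsilon}

\title{Limits of dual upper bounds for multiple stopping\\ under exponential utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bender, Schoenmakers and Zhang extended martingale duality to multiple exercise options with volume constraints, refraction periods and exponential utility. We ask how far such a duality can be turned into upper confidence bounds. We admit every method that accesses the payoff by point evaluations and stays valid whatever approximations it is given. Consider a finite model with $L$ rights, payoffs in $[0,1]$, fixed risk aversion $\alpha$ and a horizon polynomial in $L$. For every contract with bounded volumes and a constant refraction period, a method that is valid for all payoffs in $[0,L]$ and uses $e^{o(L)}$ evaluations cannot certify less than the price of the \emph{divisible} contract, up to $o(L)$. This holds even if it is given the exact Snell envelopes. With optimal input, a dual representation under a changed measure reaches the divisible price with polynomially many evaluations. For unit refraction period, the divisible price exceeds the true price by at most $\alpha/32+O(\alpha^2)$ as $\alpha\to0$, uniformly in $L$, and $1/32$ is sharp. For a refraction period of two days the excess can be linear in $L$, and for an explicit contract we find the exact asymptotic trade-off between cost and accuracy. When refraction periods are stopping times, the worst-case cost of certifying the price is $e^{(1+o(1))\alpha L}$, and the dual of Bender, Schoenmakers and Zhang with plain sampling attains this exponent.
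\end{abstract}

\section{Introduction}

Upper bounds for options with early exercise are usually computed from the dual representation of \citet{Rogers} and \citet{HK}, for instance by the algorithm of \citet{AB}. Its appeal is that an approximate value function of any origin may be inserted. A good approximation gives a tight bound and a bad one gives a loose bound, but the bound is valid in both cases. For multiple exercise options, such representations were found by \citet{MH} and \citet{Sch}. Volume constraints were added by \citet{AH} and \citet{BenderVol}, and refraction periods by \citet{BenderCont}.

\citet{BSZ} treat both constraints together, allow the refraction periods to be stopping times, and pass from additive cashflows to cashflows with a multiplicative part. This covers exponential utility (their Example~7). Their dual variable is pathwise constant when the exact Snell envelopes are inserted. They obtain narrow confidence intervals for additive swing options, and they note that the algorithm extends to their more general cashflows.

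The aim of this paper is to find out what this algorithm, or any improvement of it, can certify under exponential utility. We consider all methods which share the property described above: they may receive arbitrary auxiliary input, but their confidence level must not depend on its quality. The cost of a method is the number of times it evaluates the payoff. We work on finite probability spaces, with $L$ rights, risk aversion $\alpha$ and payoffs in $[0,1]$.

The answer involves a second price. Let $p$ be the certainty equivalent of the optimally exercised contract. Let $\bar p\ge p$ be the corresponding quantity when the holder may split the contract into arbitrary fractions and exercise each fraction separately. For a risk-neutral holder the two prices agree. Theorem~\ref{thm:main} shows that $\bar p$ can be certified at polynomial cost. It also shows that, for a constant refraction period and volumes at most $\bar v$, no method of cost $N$ which is valid for payoffs in $[0,L]$ certifies less than
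\[
\bar p-8L^{2/3}\bigl(\bar v\log(60N)\bigr)^{1/3}.
\]
This is a statement about each individual contract. Up to $o(L)$, simulation at subexponential cost certifies the divisible price and nothing smaller.

Whether this matters is decided by the refraction period. For unit refraction period and arbitrary volume constraints, $\bar p-p$ is bounded by a constant which depends on $\alpha$ only (Theorem~\ref{thm:unit}). To first order in $\alpha$, the worst case is already attained by a single right. With a refraction period of two days, $\bar p-p$ can be a fixed fraction of $p$. For one such contract we compute the best certifiable bound at every exponential cost (Theorem~\ref{thm:two}). Thus exponential utility and refraction periods are each harmless on their own, while their combination makes accurate upper bounds exponentially expensive. Finally, with the constraints of \citet{BSZ} in full generality, the worst-case cost is $e^{(1+o(1))\alpha L}$ (Corollary~\ref{cor:sharp}). Plain sampling of their dual variable attains this exponent, so that no other representation and no sampling scheme can improve it.

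To our knowledge, no lower bounds of this kind were known for dual methods. \citet{LSSS} derive pathwise duals for multiple stopping under subadditive monetary utility functionals, and doubt in their Remark~3.3 that subadditivity can be dropped. The exponential certainty equivalent is not subadditive, and our results give a quantitative obstruction in this case. Exponential lower bounds for the same criterion are known in reinforcement learning; see \citet{Fei}, \citet{MT}, and the recent sharp results of \citet{EV} and \citet{BMT}. They concern the learning of unknown transition probabilities without auxiliary input, and they do not imply ours. Here the law is known, and the value of any one policy can be certified from above at polynomial cost (Remark~\ref{rem:scope}). Partial exercise under exponential utility is studied by \citet{Gra}, and bang-bang exercise of risk-neutral swing options by \citet{BBP}. The standard tools that we borrow are credited where they are used.

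Section~\ref{sec:setting} describes the stopping problem and defines certified bounds. Section~\ref{sec:div} relates these bounds to the divisible price. Section~\ref{sec:refr} treats the three kinds of refraction period in turn.

\section{Multiple stopping under exponential utility}\label{sec:setting}

Let $(\Omega,P)$ be a finite probability space without null points. It carries a filtration $(\cF_t)_{0\le t\le T}$ with $\cF_0$ trivial and $\cF_T=2^\Omega$. We put $\partial:=T+1$ and $\cF_\partial:=\cF_T$, and write $\E_t$ for the conditional expectation given $\cF_t$. A \emph{node} is a date $t$ together with an atom of $\cF_t$. The letter $Q$ denotes probability measures equivalent to $P$.

A contract has $L\ge1$ rights, an adapted volume constraint $v_t\in\{1,\dots,L\}$, stopping times $\rho^t\in\{t+1,\dots,\partial\}$ and a nonnegative adapted payoff $Z$. The refraction period is \emph{constant} if $\rho^t=(t+\delta)\wedge\partial$ for some integer $\delta\ge1$. A \emph{schedule} at $\omega$ is a vector $u=(u_0,\dots,u_T)$ of nonnegative integers with
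\[
u_t\le v_t(\omega),\qquad \sum_t u_t\le L,\qquad u_t>0\ \Longrightarrow\ u_s=0\ \text{ for }t<s<\rho^t(\omega).
\]
A \emph{policy} is an adapted process whose paths are schedules, and $\cA$ is the finite set of policies. For $\alpha>0$ we set
\[
S_t(u):=\sum_{s\le t}u_sZ_s,\qquad S(u):=S_T(u),\qquad \cE[X]:=-\frac1\alpha\log\E e^{-\alpha X}.
\]
The \emph{price} and the \emph{divisible price} are
\[
p=p(Z):=\max_{u\in\cA}\cE[S(u)],\qquad \bar p=\bar p(Z):=\max_{x\in\conv\cA}\cE[S(x)].
\]
The optimal expected utility in Example~7 of \citet{BSZ} is $-e^{-\alpha p}$. With $\Lambda^Q:=\alpha^{-1}\log(dQ/dP)$, Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
\cE[X]\le \E^Q[X+\Lambda^Q].
\end{equation}

\subsection{Martingale duals}

We recall the additive and the exponential dual in the form needed below. For a schedule $u$, let $l_t:=L-\sum_{s\le t}u_s$ and $l_{-1}:=L$. Call a date $t\le T$ \emph{free} if $\rho^s\le t$ for all $s<t$ with $u_s>0$. Put $\sigma(t,0):=t+1$ and $\sigma(t,k):=\rho^t$ for $k\ge1$. Date $0$ is free, and all exercises take place on free dates. The free date following $t$ is $\sigma(t,u_t)$, unless this equals $\partial$, in which case $t$ is the last one.

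Given adapted processes $Y=(Y^l_t)$, $0\le l\le L$, $0\le t\le\partial$, define
\[
\Delta^Q_t(l,k):=Y^l_{\sigma(t,k)}-\E^Q_tY^l_{\sigma(t,k)},\qquad
\Gamma^Q(u):=\sum_{t\text{ free}}\Delta^Q_t(l_t,u_t),
\]
and, with pathwise maxima over all schedules,
\begin{align*}
\theta^{\rm add}(Q,Y)&:=\max_u\bigl(S(u)-\Gamma^Q(u)\bigr),\\
\theta^{\rm exp}(Y)&:=\max_u\Bigl(-e^{-\alpha S(u)}-\sum_{t\text{ free}}e^{-\alpha S_t(u)}\Delta^P_t(l_t,u_t)\Bigr).
\end{align*}
The next result is a version of Theorem~11 and Proposition~13 of \citet{BSZ}.

\begin{proposition}\label{prop:bsz}
\textbf{(i)} Every policy satisfies $\E^Q\Gamma^Q(u)=0$. If $Y^l_\partial=0$ and
\[
Y^l_t=\max_{0\le k\le v_t\wedge l}\bigl(kZ_t+\E^Q_tY^{l-k}_{\sigma(t,k)}\bigr),
\]
then $\theta^{\rm add}(Q,Y)=\max_{u\in\cA}\E^QS(u)$ on every path.

\textbf{(ii)} For every $Y$ we have $\E\theta^{\rm exp}(Y)\ge-e^{-\alpha p}$. If $Y^l_\partial=-1$ and
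\[
Y^l_t=\max_{0\le k\le v_t\wedge l}e^{-\alpha kZ_t}\,\E_tY^{l-k}_{\sigma(t,k)},
\]
then $\theta^{\rm exp}(Y)=-e^{-\alpha p}$ on every path.
\end{proposition}

\begin{proof}
For a policy, the event $\{t\text{ is free}\}$ and the variables $l_t,u_t,S_t(u)$ are $\cF_t$-measurable, so both penalties have mean zero. Under either recursion, the expression inside the maximum telescopes to $Y^L_0$ plus one nonpositive term for each free date. These terms vanish for a policy which always selects a maximizing $k$. Hence the maximum equals $Y^L_0$, and taking expectations identifies $Y^L_0$ with the optimal value.
\end{proof}

\subsection{Certified upper bounds}

\begin{definition}
A \emph{method of cost $N$} is a randomized procedure which knows all data of the problem except $Z$. It receives an auxiliary input, evaluates $Z$ at no more than $N$ adaptively chosen nodes, and returns $\hat p\in(-\infty,\infty]$. We write $\Pr$ for probabilities over randomizations which are external to $(\Omega,P)$.

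For $b\in[1,\infty]$, the method is \emph{$b$-valid} if $\Pr(\hat p\ge p(Z))\ge0.95$ for every input and every payoff $Z\le b$. It \emph{certifies $c$ for $Z$} if $\Pr(\hat p\le c)\ge0.95$ for some input. The infimum of the numbers certified for $Z$ by $b$-valid methods of cost $N$ is denoted by $p_N^b=p_N^b(Z)$.
\end{definition}

For $Z\le1$ we have $p^b_N\ge p$, and $p_N^b$ increases with $b$ and decreases with $N$. The input may depend on $Z$ in any way. It may contain the exact Snell envelopes, an optimal policy and an optimal importance sampling measure. Nested and multilevel simulation are covered, since the nodes can be chosen freely, and all other computation is free of charge. A procedure is not covered if its validity rests on structural knowledge about $Z$, such as dependence on a low-dimensional state only.

In the additive problem, $\theta^{\rm add}$ is bounded by $(b+T+1)L$ in absolute value when $0\le Y\le L$. Proposition~\ref{prop:bsz}(i) and Hoeffding's inequality therefore certify the value at polynomial cost. The exponential dual gives the following.

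\begin{proposition}[\textbf{Plain sampling}]\label{prop:plain}
Let $Z\le1$, $\eps>0$ and
\[
K:=\bigl\lceil 6(T+2)e^{\alpha L}/(1-e^{-\alpha\eps})\bigr\rceil.
\]
Sampling $\theta^{\rm exp}$ on $K$ paths yields $p_N^\infty\le p+\eps$ for $N=(T+1)K$.
\end{proposition}

\begin{proof}
The input is a family $Y$, which we truncate to $[-1,0]$. Then $\theta:=\theta^{\rm exp}(Y)$ satisfies $|\theta|\le T+2$ for every nonnegative payoff. Draw $K$ independent paths from $P$, and let $\hat y$ be the largest observed value of $\theta$ plus $6(T+2)/K$. Return $\hat p=-\alpha^{-1}\log(-\hat y)$ if $\hat y<0$, and $\infty$ otherwise.

Let $c$ be the smallest value of $\theta$ with $P(\theta>c)\le3/K$. Then $\E\theta\le c+6(T+2)/K$ and $P(\theta\ge c)>3/K$. Hence $\hat y\ge\E\theta\ge-e^{-\alpha p}$ with probability at least $1-e^{-3}>0.95$, so the method is valid. For the exact Snell envelopes, $p\le L$ gives $-\hat y=e^{-\alpha p}-6(T+2)/K\ge e^{-\alpha(p+\eps)}$.
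\end{proof}

Our lower bounds use a standard argument from randomized certificate complexity; see \citet{Aar}.

\begin{proposition}\label{prop:hide}
Let $\xi$ be a random index with finitely many values, and let $Z^\xi\le b$ be payoffs with $p(Z^\xi)\ge c$ for every $\xi$. Suppose that, at each node, $Z^\xi$ differs from $Z$ with probability at most $1/(20N)$. Then $p_N^b(Z)\ge c$.
\end{proposition}

\begin{proof}
Run a $b$-valid method of cost $N$ on $Z$ and on $Z^\xi$, with the same input and the same internal randomness, the latter independent of $\xi$. The nodes visited in the first run do not depend on $\xi$. With probability at least $0.95$ the payoffs agree at all of them, and then the two runs coincide. The second run returns at least $c$ with probability at least $0.95$. So the first does with probability at least $0.9$.
\end{proof}

\section{Certified bounds and the divisible price}\label{sec:div}

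This section is devoted to the following result.

\begin{theorem}[\textbf{The certifiable price}]\label{thm:main}
Suppose $0\le Z\le1$.

\textbf{(i)} Let $b\in[1,\infty)$, $\eps>0$ and $M:=(b+T+1)L+1/\alpha$. For arbitrary volume constraints and refraction periods,
\[
p^b_N\le\bar p+\eps\qquad\text{whenever}\qquad N\ge(T+1)\lceil24M^2/\eps^2\rceil .
\]

\textbf{(ii)} If the refraction period is constant and $v_t\le\bar v$ for all $t$, then for every $N\ge1$,
\[
p^L_N\ge\bar p-8L^{2/3}\bigl(\bar v\log(60N)\bigr)^{1/3}.
\]
\end{theorem}

In particular, consider contracts as in (ii) with $\alpha$ and $\bar v$ fixed and $T$ polynomial in $L$. Then $p^L_N=\bar p+o(L)$ for every budget $N$ between a certain polynomial in $L$ and $e^{o(L)}$.

\subsection{Dual representation based on a change of measure}

For part (i) we combine the additive dual with the variational formula for $\cE$ \citep{FS}. Related ideas are the use of randomized stopping times by \citet{BK} and the linearization of convex problems by \citet{BS}. Define
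\[
\Theta(Q,Y):=\theta^{\rm add}(Q,Y)+\Lambda^Q .
\]
The term $\Lambda^Q$ has no bound which is uniform over the inputs. We therefore show that the upper bound survives truncation.

\begin{proposition}[\textbf{Dual representation}]\label{prop:dual}
Let $b$ and $M$ be as in Theorem~\ref{thm:main}(i).

\textbf{(i)} If $0\le Z\le b$ and $0\le Y\le L$, then $\bar p\le\E^Q[\Theta(Q,Y)\wedge M]$ for every $Q$.

\textbf{(ii)} If $0\le Z\le1$, there are $Q^*$ and $0\le Y^*\le L$ with
\[
\bar p=\E^{Q^*}\Theta(Q^*,Y^*)\qquad\text{and}\qquad|\Theta(Q^*,Y^*)|\le2L.
\]
\end{proposition}

\begin{proof}
Let $x^*=\sum_{u\in\cA}\nu(u)u$ attain $\bar p$, where $\nu$ is a probability vector.

\textbf{(i)} Put $\Gamma:=\sum_u\nu(u)\Gamma^Q(u)$. Then $\E^Q\Gamma=0$, $|\Gamma|\le(T+1)L$ and $S(x^*)+\Lambda^Q\le\Theta+\Gamma$. Moreover,
\[
e^{-\alpha(\Theta+\Gamma-\bar p)}\ge1-\alpha(\Theta\wedge M+\Gamma-\bar p).
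\]
On $\{\Theta\le M\}$ this is $e^{-y}\ge1-y$. On $\{\Theta>M\}$ the right-hand side is nonpositive, because $\bar p\le bL$. Consequently
\[
1=\E^Qe^{-\alpha(S(x^*)+\Lambda^Q-\bar p)}\ge1-\alpha\bigl(\E^Q[\Theta\wedge M]-\bar p\bigr).
\]

\textbf{(ii)} Define $Q^*$ by $\Lambda^{Q^*}=\bar p-S(x^*)$. Differentiating $\cE[S(x^*+s(u-x^*))]$ at $s=0$ shows that $\E^{Q^*}S(u)\le\E^{Q^*}S(x^*)$ for all $u\in\cA$. As $x^*$ is a mixture of policies, $\max_u\E^{Q^*}S(u)=\E^{Q^*}S(x^*)$. Let $Y^*$ solve the recursion of Proposition~\ref{prop:bsz}(i) under $Q^*$. Then $0\le Y^*\le L$ and
\[
\Theta(Q^*,Y^*)=\bar p+\E^{Q^*}S(x^*)-S(x^*).
\]
Both assertions follow, since $\bar p$ and $S(x^*)$ lie in $[0,L]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The input is a pair $(Q,Y)$, and we truncate $Y$ to $[0,L]$. Draw $K=\lceil24M^2/\eps^2\rceil$ independent paths from $Q$. Truncate the observed values of $\Theta(Q,Y)$ to $[-M,M]$, and return their mean plus $\eps/2$. By Hoeffding's inequality, a deviation of the mean by more than $\eps/2$ in a given direction has probability at most $\exp(-K\eps^2/(8M^2))\le e^{-3}$. Proposition~\ref{prop:dual}(i) and $p\le\bar p$ show that the method is $b$-valid. For the input $(Q^*,Y^*)$ no truncation occurs, so it certifies $\bar p+\eps$.
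\end{proof}

This method is the additive algorithm of \citet{BSZ}, run under $Q$, with a log-likelihood ratio added on each path. As with the exact Snell envelopes, we make no claim about the cost of finding the optimal input.

\subsection{Lower bound based on randomized rounding}

For part (ii) we replace a divisible strategy by a random policy which is nearly as good on each fixed path, with high probability. The policy keeps one right for the last day, where a modified payoff will compensate it on the exceptional paths. Drawing a single policy from the mixture gives no concentration, and independent rounding of each date, as in \citet{RT}, violates the refraction period. We therefore round in blocks separated by random pauses.

We use Bernstein's inequality in the following form \citep[Chapter~2]{BLM}. Let $X$ be a sum of independent variables with values in $[0,\beta]$, and suppose that its mean is at most $L$, so that its variance is at most $\beta L$. Then a deviation of $X$ from its mean in a given direction by more than
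\begin{equation}\label{eq:bern}
B:=\sqrt{2\beta Lh}+\beta h/3
\end{equation}
has probability at most $e^{-h}$.

\begin{proposition}[\textbf{Rounding}]\label{prop:round}
Under the assumptions of Theorem~\ref{thm:main}(ii), let $x\in\conv\cA$, $h\ge1$ and $D:=L^{2/3}(\bar vh)^{1/3}$. There is a random policy $u^\xi$ which uses at most $L-1$ rights, vanishes on all dates $t>T-\delta$, and satisfies
\[
\Pr\bigl(S(u^\xi)(\omega)<S(x)(\omega)-8D\bigr)\le3e^{-h}\qquad\text{for every }\omega\in\Omega.
\]
\end{proposition}

\begin{proof}
Put $\kappa:=(L/(\bar vh))^{1/3}$, so that $D=L/\kappa$. If $\kappa\le8$, the zero policy works. Assume $\kappa>8$, and let $m:=\lceil\kappa\rceil\le9\kappa/8$. Write $x=\sum_u\nu(u)u$.

Cut the time axis into consecutive \emph{windows} of $\delta$ dates, and arrange these in consecutive groups of $m$ windows. We complete the last group by dates beyond $T$, on which nothing is exercised. A policy has at most one exercise date per window. Hence every policy, and also $x$, uses a volume of at most $\bar v$ in each window.

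In each group, declare one window \emph{idle}, uniformly at random and independently. A \emph{block} is a maximal string of consecutive windows which are not idle. It has fewer than $2m$ windows. For each block draw an independent policy from $\nu$. Let $w$ agree with this policy on the block, and let $w=0$ on the idle windows. All these choices together form $\xi$. They are made without reference to $\omega$, so $w$ is adapted for each value of $\xi$. It obeys the volume constraint. It also obeys the refraction period, because exercise dates in different blocks are separated by a whole idle window.

To obtain $u^\xi$, delete the exercises of $w$ on the dates $t>T-\delta$, and stop exercising once $L-1$ rights have been used, reducing the last exercise if necessary. The result is a policy. The first step removes a volume of at most $\bar v$. As $Z\le1$,
\begin{equation}\label{eq:cut}
S(u^\xi)\ge S(w)-\bar v-\Bigl(\sum_tw_t-L+1\Bigr)^+.
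\end{equation}

Now fix $\omega$, and take $\beta:=2m\bar v$ in \eqref{eq:bern}. The idle volume $A:=\sum_{t\text{ idle}}x_t$ is a sum over the groups of independent variables in $[0,\bar v]$, and its mean is at most $L/m$. Given the idle windows, both $S(w)$ and $\sum_tw_t$ are sums over the blocks of independent variables in $[0,\beta]$. Their conditional means are at most $L$, and that of $S(w)$ is at least $S(x)-A$. Thus, outside an event of probability at most $3e^{-h}$,
\[
A\le L/m+B,\qquad S(w)\ge S(x)-A-B,\qquad \sum_tw_t\le L+B.
\]
By \eqref{eq:cut} we then have $S(x)-S(u^\xi)\le L/m+3B+\bar v+1$.

It remains to estimate these terms. We have $L/m\le D$ and $\bar v+1\le2\bar vh=2D/\kappa^2\le D/32$. Further, $\beta h\le9L/(4\kappa^2)$, which gives $B\le(\sqrt{9/2}+3/32)D\le9D/4$. The total is less than $8D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Apply Proposition~\ref{prop:round} to a maximizer $x^*$ for $\bar p$, with $h=\log(60N)$. Let
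\[
\Omega_\xi:=\{\omega:\ S(u^\xi)(\omega)<S(x^*)(\omega)-8D\}.
\]
Define $Z^\xi$ by changing $Z_T$ to $L$ on $\Omega_\xi$ and leaving all other values unchanged. Each node is affected with probability at most $3e^{-h}=1/(20N)$.

The holder of $Z^\xi$ may follow $u^\xi$ and exercise one further right at $T$. Outside $\Omega_\xi$ this yields at least $S(x^*)-8D$, where $S$ still refers to $Z$. On $\Omega_\xi$ it yields at least $L\ge S(x^*)$. Hence $p(Z^\xi)\ge\cE[S(x^*)-8D]=\bar p(Z)-8D$ for every $\xi$, and Proposition~\ref{prop:hide} applies.
\end{proof}

\begin{remark}\label{rem:scope}
(i) The last proof uses only that $\cE$ is monotone and commutes with the addition of constants. The lower bound therefore holds for every functional with these two properties. We do not claim that the error term is of optimal order.

(ii) For a fixed policy $u$, the proof of part (i) works with $\Theta=S(u)+\Lambda^Q$ and $\Gamma=0$. So $\cE[S(u)]$ can be certified from above at polynomial cost. The difficulty is that each policy has its own optimal measure $Q$.
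\end{remark}

\section{The role of the refraction period}\label{sec:refr}

\subsection{Unit refraction period}

For $\delta=1$ the gain from divisibility does not accumulate over the rights.

\begin{theorem}\label{thm:unit}
Let $\rho^t=t+1$ and $0\le Z\le1$. For all $L$, $T$ and all volume constraints,
\[
\bar p-p\le\frac{c_\alpha}{4\alpha},\qquad c_\alpha:=e^{\alpha/2}-1-\frac\alpha2 .
\]
As $\alpha\to0$ the bound is $\alpha/32+O(\alpha^2)$, and $1/32$ cannot be lowered even for $L=T=1$.
\end{theorem}

By Theorem~\ref{thm:main}(i), the price can then be certified up to $c_\alpha/(4\alpha)+\eps$ at polynomial cost. The proof constructs a measure under which the marginal value of a right is a martingale. For risk-neutral swing options, such a martingale serves as a Lagrange multiplier in \citet{BD}. Here the measure has to be constructed along with it, and we bound its entropy by the quadratic variation of the martingale.

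\begin{proof}
\emph{Step 1: Marginal values.} For integers $l\ge0$, let $C_T(l):=0$ and
\[
H_t(l):=\max_{0\le k\le v_t\wedge l}\bigl(kZ_t+C_t(l-k)\bigr),\qquad
C_t(l):=-\frac1\alpha\log\E_te^{-\alpha H_{t+1}(l)}\quad(t<T).
\]
Then $p=H_0(L)$. By backward induction, $H_t$ and $C_t$ are concave sequences which start at $0$ and have increments in $[0,1]$. Indeed, concavity passes from $H_{t+1}$ to $C_t$ by the Cauchy--Schwarz inequality, and the bounds on the increments pass by monotonicity. Moreover, $H_t(l)$ is the sum of the $l$ largest numbers among the increments of $C_t$ and $v_t$ copies of $Z_t$.

For such a sequence $f$, put $f(-1):=-1$ and
\[
I(f,l):=[f(l+1)-f(l),\,f(l)-f(l-1)].
\]
This is the set of all $\lambda\in[0,1]$ with $f(j)\le f(l)+\lambda(j-l)$ for all $j\ge0$. Let $u^*$ be a policy which always selects a maximizing $k$, and let $l_t$ be its number of remaining rights after date $t$. If $\lambda\in I(H_t,l_{t-1})$, then for $0\le k\le v_t$ and $j\ge0$,
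\[
kZ_t+C_t(j)\le H_t(k+j)\le u^*_tZ_t+C_t(l_t)+\lambda(k-u^*_t)+\lambda(j-l_t).
\]
Taking first $k=u_t^*$ and then $j=l_t$, we obtain
\begin{equation}\label{eq:kkt}
\lambda\in I(C_t,l_t),\qquad k(Z_t-\lambda)\le u_t^*(Z_t-\lambda)\quad\text{for }0\le k\le v_t.
\end{equation}
Let $P^*$ be the measure with one-step densities $\exp(-\alpha(H_{t+1}(l_t)-C_t(l_t)))$ relative to $P$, and write $\E^*$ for its expectation. The product of the densities telescopes to
\begin{equation}\label{eq:pstar}
dP^*/dP=e^{-\alpha(S(u^*)-p)}.
\end{equation}

\emph{Step 2: Construction of the measure.} We construct $Q$ and a $Q$-martingale $\lambda$ with $\lambda_t\in I(H_t,l_{t-1})$, forward in time. Choose any $\lambda_0\in I(H_0,L)$. Let $t<T$, fix an atom of $\cF_t$, and write $I(H_{t+1},l_t)=[\underline\lambda,\overline\lambda]$. By the definition of $P^*$ and \eqref{eq:kkt},
\begin{equation}\label{eq:mom}
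\begin{aligned}
\E^*_te^{-\alpha(\underline\lambda-\lambda_t)}&=e^{\alpha(\lambda_t-C_t(l_t+1)+C_t(l_t))}\ge1,\\
\E^*_te^{-\alpha(\lambda_t-\overline\lambda)}&=e^{\alpha(C_t(l_t)-C_t(l_t-1)-\lambda_t)}\ge1.
\end{aligned}
\end{equation}
If $\E_t^*\underline\lambda\le\lambda_t\le\E_t^*\overline\lambda$, we give $Q$ the transition probabilities of $P^*$, and let $\lambda_{t+1}$ be a convex combination of $\underline\lambda$ and $\overline\lambda$ with conditional mean $\lambda_t$.

If $\lambda_t<\E^*_t\underline\lambda$, we put $\lambda_{t+1}:=\underline\lambda$ and $X:=\lambda_{t+1}-\lambda_t$. If $\lambda_t>\E^*_t\overline\lambda$, we put $\lambda_{t+1}:=\overline\lambda$ and $X:=\lambda_t-\lambda_{t+1}$. In both cases $g(s):=\E_t^*e^{-sX}$ satisfies $g(0)=1$ and $g'(0)<0$, while $g(\alpha)\ge1$ by \eqref{eq:mom}. Hence $g'(s)=0$ for some $s\in(0,\alpha)$. We give $Q$ the one-step density $e^{-sX}/g(s)$ relative to $P^*$. Then $\E^Q_tX=0$, as required.

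\emph{Step 3: The entropy.} In the last two cases the relative entropy of the step is $-\log g(s)$. For both $z=s$ and $z=s-\alpha$ we have $\E_t^Qe^{zX}=g(s-z)/g(s)\ge1/g(s)$. One of these two numbers satisfies $|z|\le\alpha/2$, and then $|X|\le1$ implies $e^{zX}\le1+zX+c_\alpha X^2$. Thus
\[
-\log g(s)\le c_\alpha\E^Q_t(\lambda_{t+1}-\lambda_t)^2.
\]
In the first case the relative entropy of the step is zero. Since $\lambda$ is a $Q$-martingale with values in $[0,1]$, summation gives
\begin{equation}\label{eq:ent}
\E^Q\log\frac{dQ}{dP^*}\le c_\alpha\operatorname{Var}^Q(\lambda_T)\le\frac{c_\alpha}4.
\end{equation}

\emph{Step 4: Conclusion.} From $\lambda_T\in I(C_T,l_T)$ and $C_T(l)=0$ for $l\ge0$ we get $\lambda_Tl_T=0$. For every policy $u$, the martingale property and \eqref{eq:kkt} yield
\begin{align*}
\E^QS(u)&=\E^Q\Bigl[\sum_tu_t(Z_t-\lambda_t)+\lambda_T\sum_tu_t\Bigr]\\
&\le\E^Q\Bigl[\sum_tu^*_t(Z_t-\lambda_t)+\lambda_TL\Bigr]=\E^QS(u^*).
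\end{align*}
The same bound holds for mixtures of policies. By \eqref{eq:gibbs}, \eqref{eq:pstar} and \eqref{eq:ent},
\[
\bar p\le\E^Q[S(u^*)+\Lambda^Q]=p+\frac1\alpha\E^Q\log\frac{dQ}{dP^*}\le p+\frac{c_\alpha}{4\alpha}.
\]

For sharpness take $L=T=1$, $Z_0=1/2$ and $Z_1\in\{0,1\}$ with $P(Z_1=0)=1/(1+e^{\alpha/2})$. Then $p=\cE[Z_1]=1/2$, and
\[
\bar p-p\ge\cE[(Z_0+Z_1)/2]-\tfrac12=\alpha^{-1}\log\cosh(\alpha/4)=\alpha/32+O(\alpha^3).\qedhere
\]
\end{proof}

\subsection{A refraction period of two days}

A refraction period can force the holder to make the choice in the last example again and again. Let $\delta=2$, let the volume constraint be a constant integer $v\ge1$, and put
\[
a:=\alpha v,\qquad q:=\frac1{1+e^{a/2}},\qquad T:=5n-1,\qquad L:=2vn.
\]
On $\Omega=\{0,1\}^n$ let the coordinates be independent with $P(\omega_i=0)=q$. The coordinate $\omega_i$ is revealed at date $3i+1$, and
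\[
(Z_{3i},Z_{3i+1},Z_{3i+2}):=(\tfrac12,\omega_i,0)\quad(0\le i<n),\qquad Z_t:=0\quad(t\ge3n).
\]
We write $\kl(r,s):=r\log\frac rs+(1-r)\log\frac{1-r}{1-s}$. For this contract, validity for payoffs in $[0,1]$ already implies the lower bound.

\begin{theorem}[\textbf{Cost against accuracy}]\label{thm:two}
Fix $\alpha>0$, $v\ge1$ and $b\in[1,\infty]$, and consider the contract above.

\textbf{(i)} We have $p=vn/2$ and $\bar p=p+\frac n\alpha\log\cosh(a/4)$.

\textbf{(ii)} Let $N=\lfloor e^{\gamma n}\rfloor$ with $\gamma>0$, and put $\gamma^*:=\kl(q,1/2)$. Define $r\in[q,1/2)$ by $\kl(r,1/2)=\gamma\wedge\gamma^*$. Then
\[
\lim_{n\to\infty}\frac{p_N^b-p}{n}=\frac{\kl(r,q)}\alpha .
\]
In particular, the relative error tends to zero if and only if $\gamma\ge\gamma^*$.
\end{theorem}

The function $\gamma\mapsto\kl(r,q)$ is the sphere-packing exponent of the binary symmetric channel \citep{SGB}. The exercise decisions play the part of the channel input, and the path that of the output. The upper bound below is a hypothesis testing argument of the type used by \citet{PPV}.

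\begin{proof}
For a policy $u$, let $s_i:=1$ if $u_{3i}>0$ and $s_i:=0$ otherwise. This is a function of $\omega_0,\dots,\omega_{i-1}$. The refraction period gives
\begin{equation}\label{eq:choice}
S(u)\le v\sum_{i<n}\bigl(s_i/2+(1-s_i)\omega_i\bigr).
\end{equation}
Equality holds for the policy which exercises $v$ rights at date $3i$ if $s_i=1$ and at date $3i+1$ otherwise. Since $qe^{a/2}=1-q$, for $s,y\in\{0,1\}$ we have
\[
P(\omega_i=y)\,e^{-a(s/2+(1-s)y-1/2)}=\begin{cases}1-q,&y=s,\\ q,&y\ne s.\end{cases}
\]
With $d(\omega):=\#\{i:\omega_i\ne s_i(\omega)\}$ it follows that
\begin{equation}\label{eq:bsc}
P(\{\omega\})\,e^{-\alpha(S(u)(\omega)-vn/2)}\ge q^{d(\omega)}(1-q)^{n-d(\omega)},
\end{equation}
with equality whenever there is equality in \eqref{eq:choice}. The map $\omega\mapsto(\mathbf 1_{\{\omega_i\ne s_i(\omega)\}})_{i<n}$ is a bijection of $\{0,1\}^n$, because it can be inverted one coordinate at a time.

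\textbf{(i)} Summing \eqref{eq:bsc} over $\omega$ gives $p=vn/2$. For the average of the policies $s\equiv0$ and $s\equiv1$, the left-hand side of \eqref{eq:bsc} equals $(q(1-q))^{n/2}$ on every path. Hence
\[
\alpha(\bar p-p)\ge-n\log\bigl(2\sqrt{q(1-q)}\bigr)=n\kl(1/2,q)=n\log\cosh(a/4).
\]
For the converse, apply \eqref{eq:gibbs} with the uniform measure $Q$. By \eqref{eq:choice}, every policy satisfies $\E^QS(u)\le vn/2$, and $\alpha\E^Q\Lambda^Q=n\kl(1/2,q)$.

\textbf{(ii)} For $z\in(q,1/2)$ put
\[
F_n(z):=2^{-n}\sum_{j\le zn}\binom nj,\qquad G_n(z):=\sum_{j>zn}\binom njq^j(1-q)^{n-j}.
\]
We prove the two bounds
\begin{align}
p^1_N&\ge p-\alpha^{-1}\log\bigl(G_n(z)+e^{-an}\bigr)&&\text{if }N\le1/(20F_n(z)),\label{eq:low}\\
p^\infty_N&\le p-\alpha^{-1}\log G_n(z)&&\text{if }N\ge5n\lceil3/F_n(z)\rceil.\label{eq:up}
\end{align}

For \eqref{eq:low}, let $\xi$ be uniform on $\{0,1\}^n$, and let $\Omega_\xi$ be the Hamming ball of radius $zn$ around $\xi$. Obtain $Z^\xi$ by raising the payoff to $1$ on $\Omega_\xi$ at all dates $t\ge3n$. Each node is affected with probability at most $F_n(z)$. Follow the policy with $s=\xi$, and then exercise $v$ rights at each of the dates $3n,3n+2,\dots,5n-2$. This earns an additional $vn$ on $\Omega_\xi$. By the equality case of \eqref{eq:bsc},
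\[
e^{-\alpha(p(Z^\xi)-p(Z))}\le G_n(z)+e^{-an}.
\]
Proposition~\ref{prop:hide} gives \eqref{eq:low}.

For \eqref{eq:up}, denote the unknown payoff by $Z'$. Draw $\lceil3/F_n(z)\rceil$ independent uniform paths, and compare $Z'$ with $Z$ along them. Return $c:=p(Z)-\alpha^{-1}\log G_n(z)$ if no difference is found, and $\infty$ otherwise. To check validity, let $\Omega'$ be the set of paths along which $Z'$ and $Z$ differ somewhere. If $|\Omega'|>2^nF_n(z)$, a difference is found with probability at least $1-e^{-3}$. Otherwise, for any policy, sum \eqref{eq:bsc} over $\omega\notin\Omega'$. As $q<1/2$, the $2^nF_n(z)$ largest terms on the right are those with $d\le zn$. The sum is therefore at least $G_n(z)$, and so $p(Z')\le c$. This proves \eqref{eq:up}.

By Stirling's formula, $-n^{-1}\log F_n(z)\to\kl(z,1/2)$ and $-n^{-1}\log G_n(z)\to\kl(z,q)$. Also $\kl(z,q)\le\log\cosh(a/4)<a$. For large $n$, \eqref{eq:up} applies to any given $z\in(r,1/2)$. If $r>q$, then \eqref{eq:low} applies likewise to any given $z\in(q,r)$; if $r=q$, we use $p_N^b\ge p$ instead. Letting $z\to r$ completes the proof.
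\end{proof}

\begin{example}
Take $a=4$, $n=250$ and $z=1/4$. Then $\kl(z,1/2)>0.13$ and $\kl(z,q)>0.064$. Inserting Chernoff's bounds for $F_n$ and $G_n$ into \eqref{eq:low} shows that every bound certified with $10^{12}$ evaluations exceeds the price by more than $3\%$. The divisible price exceeds it by about $22\%$.
\end{example}

\begin{remark}
These bounds do not conflict with the zero variance in Proposition~\ref{prop:bsz}(ii). Suppose that the true payoff is $Z^\xi$ and that the Snell envelopes of $Z$ are used as approximations. Outside $\Omega_\xi$ we have $\theta^{\rm exp}=-e^{-\alpha p(Z)}$, and $P(\Omega_\xi)\le F_n(z)$ for some $\xi$. For this $\xi$, a sample of at most $1/(20F_n(z))$ paths has empirical variance zero with probability at least $0.95$. The usual normal confidence bound then reports $p(Z)$, which lies below the true price by an amount of order $L$.
\end{remark}

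\subsection{Refraction periods given by stopping times}

We finally show that the exponent in Proposition~\ref{prop:plain} is optimal.

\begin{theorem}\label{thm:random}
Let $\alpha>0$ and $\eta\in(0,1)$. There are $c,C>0$ such that for all sufficiently large $L$ there is a contract with $L$ rights, horizon $T\le CL$, volumes at most $C$ and a deterministic payoff $Z\in\{0,1\}$, for which
\[
p_N^1\ge p+cL\qquad\text{whenever}\qquad N\le e^{(1-\eta)\alpha L}.
\]
\end{theorem}

\begin{proof}
Put $w:=\lceil6/(\alpha\eta)\rceil$, and choose an integer $V>w$ so large that
\begin{equation}\label{eq:V}
(1-\eta/2)\,\alpha(V-w)-\log4>(1-\eta)\,\alpha(V+2w).
\end{equation}
Let $m:=\lfloor e^{\alpha(V-w)}\rfloor$ and $n:=\lfloor L/(V+2w)\rfloor$. Note that $1\le e^{\alpha(V-w)}/m\le2$.

The contract begins with $n$ stages. Stage $i$ consists of $m$ \emph{small} dates with volume $w$, followed by one \emph{large} date with volume $V$. The payoff is $1$ on all these dates. On the large date a variable $\omega_i$ is revealed, and $\omega_1,\dots,\omega_n$ are independent and uniform on $\{1,\dots,m\}$. The refraction period of the $j$th small date ends on the large date if $\omega_i\ne j$, and one day later if $\omega_i=j$. This is a stopping time. Thus at most one small date can be used per stage, and using the $j$th one forfeits the large date exactly when $\omega_i=j$. The stages are followed by $n$ \emph{final} dates with volume $w$ and payoff $0$. Large and final dates have unit refraction period. The horizon is $T=(m+2)n-1$.

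We first compute the price. Let $X_i$ be the gain of a policy in stage $i$. Whether and where it uses a small date is determined by $\omega_1,\dots,\omega_{i-1}$. If it uses none, then $X_i\le V$. If it uses one, then $X_i\le w$ with conditional probability at least $1/m$. In both cases
\[
\E\bigl[e^{-\alpha(X_i-V)}\mid\omega_1,\dots,\omega_{i-1}\bigr]\ge1.
\]
Hence $p\le Vn$, and exercising on the large dates only shows that $p=Vn$.

Now let $\xi$ be uniform on $\{1,\dots,m\}^n$. Put $d(\omega):=\#\{i:\omega_i\ne\xi_i\}$ and $\Omega_\xi:=\{d\le\eta n/2\}$. Obtain $Z^\xi$ by raising the payoff on the final dates to $1$ on $\Omega_\xi$. For each $\omega$,
\[
\Pr(\omega\in\Omega_\xi)\le2^nm^{-(1-\eta/2)n}\le4^ne^{-(1-\eta/2)\alpha(V-w)n}\le\tfrac1{20}e^{-(1-\eta)\alpha L},
\]
where the last inequality holds for large $L$ by \eqref{eq:V}.

Consider the policy which exercises the full volume on the $\xi_i$th small date of each stage $i$, on every available large date, and on all final dates. It uses at most $(V+2w)n\le L$ rights. Under $Z^\xi$ it gains $X=wn+Vd+wn\mathbf 1_{\Omega_\xi}$, so that
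\[
X-Vn=-(V-w)(n-d)+wd+wn\mathbf 1_{\Omega_\xi}\ge-(V-w)(n-d)+w\eta n/2.
\]
Since $P(d=j)\le\binom njm^{-(n-j)}$ and $\alpha w\eta/2\ge3$,
\[
\E e^{-\alpha(X-Vn)}\le e^{-3n}\sum_{j=0}^n\binom nj\Bigl(\frac{e^{\alpha(V-w)}}m\Bigr)^{n-j}\le e^{-3n}3^n\le e^{-n}.
\]
Therefore $p(Z^\xi)\ge p(Z)+n/\alpha$ for every $\xi$, and Proposition~\ref{prop:hide} proves the claim.
\end{proof}

\begin{corollary}[\textbf{Optimal exponent}]\label{cor:sharp}
Fix $\alpha>0$, $\eps>0$ and $b\in[1,\infty]$. Let $N(L)$ be the least $N$ such that $p_N^b\le p+\eps$ for all contracts with $L$ rights, $T\le L^2$ and $0\le Z\le1$. Then
\[
\lim_{L\to\infty}\frac{\log N(L)}{L}=\alpha .
\]
\end{corollary}

\begin{proof}
Proposition~\ref{prop:plain} gives $N(L)=O(L^4e^{\alpha L})$. For each $\eta\in(0,1)$, Theorem~\ref{thm:random} gives $N(L)>e^{(1-\eta)\alpha L}$ for all large $L$.
\end{proof}

\end{document}
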